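# WEAK APPROACHABILITY IN THE PLANE IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $M=\|m_{ij}\|$ be a finite matrix whose entries are points of the plane. Players I and II meet $N$ times. At each engagement I picks a row and II a column, simultaneously, possibly at random, and knowing the whole past. The entry picked is the payoff $Y_n$, and $\bar Y_N=\sum_1^N Y_n/N$.

In Blackwell's terminology [2], a closed set $S$ is *weakly approachable* by I if, for each $\varepsilon>0$ and all large $N$, he has a strategy, depending on $N$, which gives $\operatorname{Prob}\{\operatorname{dist}(\bar Y_N,S)>\varepsilon\}<\varepsilon$ whatever II does. It is *weakly excludable* by II if, for some $\Delta>0$, player II can in the same sense make $\operatorname{Prob}\{\operatorname{dist}(\bar Y_N,S)<\Delta\}<\varepsilon$.

The basic problem is to tell which sets are weakly approachable. Blackwell solved it for real payoffs and for convex sets; the complexity of the convex case is studied in [10]. Hou [5] took up arbitrary sets in the plane. For $2\times2$ matrices whose entries, taken cyclically, form a convex quadrilateral, he generated all weakly approachable sets from overlapping Lipschitz arcs. For the other $2\times2$ matrices he gave sufficient conditions. Vieille [13] later proved that in any finite game each set is weakly approachable or weakly excludable, according as the value of a differential game is zero or positive. For planar differential games with simple motions, Kamneva and Patsko [6], [7] have developed exact finite constructions of the winning positions when the target is a nonconvex polygon.

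We show that no effective description or construction can cover all polygons and all finite games in the plane. *There is a single finite matrix, whose entries have real algebraic coordinates, for which no algorithm decides whether a simple polygon with algebraic vertices is weakly approachable* (Theorem 5). The matrix has the form $m_{ij}=a_i+b_j$, and the polygons used have a bounded number of sides. The dimension is the least possible, since Theorem 4 of [2] decides the question for finite unions of intervals on the line.

Piecewise affine maps of the plane are known to simulate Turing machines [8], [11], and so are piecewise constant vector fields in 3-space [1]. In those constructions the law of motion varies from place to place. Here it is the same everywhere, the duration is fixed, and only the final position is constrained. The computation is carried out by the boundary of the set of winning positions, which changes its topology infinitely often in finite time.

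Section 2 turns moving polygons into strategies. Section 3 describes one cycle of topological changes, and Section 4 the recursion between successive cycles. Section 5 makes this recursion imitate a counter machine. Section 6 proves the main theorem. The following example shows the mechanism.

EXAMPLE 1. Let $r$ be the fraction of the engagements already played, and let it decrease, as in backward induction. Suppose that the positions favorable to II form two wedges: a floor $y\le -r$, cut off on the right, and a ceiling $y\ge r$, cut off on the left. Put on the floor the triangular tooth
$$x+y+3r\le 6,\qquad -x+y-3r\le-4 .$$
At $r=1$ its tip meets the ceiling and the wedges are joined. In the game of Section 3 the bridge breaks at $r=2/3$ and leaves a tooth hanging from the ceiling. After a small change in the constants, the new tooth repeats the life of the old one, upside down and on a smaller scale, and so on forever. We shall store two counters in the exact shapes of these teeth.

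**2. A sufficient condition for moving polygons.** Let $h$ be a continuous, piecewise linear, positively homogeneous function on the plane, which bends only on the rays through $\xi_1,\dots,\xi_k$. If $h_0(\xi)=c\sum_l|\det(\xi_l,\xi)|$ with $c$ a large integer, then $h_0$ and $h+h_0$ are convex. Hence there are finitely many points $a_i,b_j$ with
$$h(\xi)=\max_i\langle\xi,a_i\rangle+\min_j\langle\xi,b_j\rangle .\tag{2.1}$$
Let $M(h)=\|a_i+b_j\|$. Given $\xi$, player I has a row which ensures $\langle\xi,Y\rangle\ge h(\xi)$, and II has a column which ensures $\langle\xi,Y\rangle\le h(\xi)$. The *position* at time $r=n/N$ is $(Y_1+\dots+Y_n)/N$.

For a closed set $\Omega$, let $\Omega'$ be the closure of its complement. A family of closed polygonal regions $\Omega_r$, $r_0\le r\le r_1$, is *admissible* if the following conditions hold.

(a) $\Omega_r$ and $\Omega_r'$ are continuous in $r$ for the Hausdorff distance.

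(b) Between finitely many exceptional times, the boundary consists of disjoint simple curves with finitely many sides. Each vertex has constant velocity, and each side with outward normal $\xi$ stays on a line $\langle\xi,z\rangle=h(\xi)r+\text{const}$.

(c) If a vertex has velocity $p$, and $\xi$ lies between the normals of its two sides, then $\langle\xi,p\rangle\ge h(\xi)$ when the vertex is convex and $\langle\xi,p\rangle\le h(\xi)$ when it is reflex.

Condition (c) is the analogue of the entropy condition for polygonal fronts [4]. The next theorem is an instance of the aiming argument of Blackwell [2] and of Krasovskii and Subbotin [9].

THEOREM 1. *Let $\Omega_r$ be admissible on $[r_0,r_1]\subset[0,1]$. In $M(h)$, player II has a pure strategy under which the distance of the position from $\Omega_r$ grows by at most $O(N^{-1/2})$ between $r_0$ and $r_1$. Player I has such a strategy for $\Omega'_r$.*

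PROOF. Both sets move with bounded speed. Consider an engagement which contains no exceptional time. Let $z\notin\Omega_r$ be the position, $q$ a nearest point of $\Omega_r$, and $\xi=z-q$. Either $\xi$ is normal to a side through $q$, or $q$ is a convex vertex and $\xi$ lies between its normals.

Let $p$ be the velocity of that vertex or, on a side, the velocity interpolated from its endpoints. Then $q+p/N\in\Omega_{r+1/N}$ and $\langle\xi,p\rangle\ge h(\xi)$. So II can ensure $\langle\xi,Y-p\rangle\le0$, and the squared distance grows by $O(N^{-2})$. The same bound holds if $z\in\Omega_r$. Each exceptional time adds $O(N^{-1})$ to the distance. The argument for I is symmetric. Q.E.D.

**3. The transfer of a tooth.** On the space of points $\zeta=(x,y,r)$ consider the linear forms
$$\begin{gathered}C=x-2r,\qquad B=x+0.24\,(y-r)-\beta r,\qquad K=x+y+3r,\\ W=y+r,\qquad D=-x+y-3r,\end{gathered}\tag{3.1}$$
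where $\beta$ is near $11/4$. A star denotes the substitution $(x,y)\to(-x,-y)$. The normals of $C,B,K,W,D,C^*,B^*,K^*,W^*,D^*$ are in counterclockwise order.

We begin with a *model*, in which $\beta=11/4$. Its sides are named after the forms and lie in the planes
$$K=6,\quad D=-4,\quad C=2/3,\quad B=0,\quad W=0,\quad B^*=0,\quad W^*=0,\quad K^*=0,\quad D^*=0 .$$
The part of the floor $W=0$ in front of the tooth is called $V$, and $V^*$ is the corresponding part of the ceiling. The boundary consists of two curves. Their sides are listed below, with $\Omega_r$ lying to the right of each curve.

| Time | First curve | Second curve |
|---|---|---|
| $r>600/523$ | $W\,D\,K\,V\,B$ | $W^*B^*$ |
| $1<r<600/523$ | $W\,D\,K\,B$ | $W^*B^*$ |
| $8/9<r<1$ | $W\,D\,K^*V^*B^*$ | $W^*K\,B$ |
| $2/3<r<8/9$ | $W\,D\,K^*V^*B^*$ | $W^*C\,B$ |
| $40/63<r<2/3$ | $W\,D\,C\,B$ | $W^*C\,D^*K^*V^*B^*$ |
| $400/723<r<40/63$ | $W\,D\,B$ | $W^*C\,D^*K^*V^*B^*$ |
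| $1/3<r<400/723$ | $W\,B$ | $W^*C\,D^*K^*V^*B^*$ |
| $1/4\le r<1/3$ | $W\,B$ | $W^*D^*K^*V^*B^*$ |

The table is checked from the vertices
$$\begin{gathered}WD=(4-4r,-r),\quad DK=(5-3r,1),\quad KV=(6-2r,-r),\quad VB=(3.23r,-r),\\ DK^*=(2,3r-2),\quad K^*V^*=(2r,r),\quad W^*K=(6-4r,r),\quad D^*K^*=(3r,0).\end{gathered}$$
On $C$ we have $x=2r+2/3$, and the vertices $DC$, $CD^*$, $CB$ have heights $5r-10/3$, $2/3-r$, $(0.99r-2/3)/0.24$. The vertices $KB$ and $DB$ have heights $(6-5.99r)/0.76$ and $(5.99r-4)/1.24$. The two curves are separated by $y=1$ when $r>1$, by $x=2$ when $2/3<r<1$, and by $y=0$ when $r<2/3$.

Four of the transitions will matter. They occur at the points
$$P=(2,1,1),\quad Q=(\tfrac{22}9,\tfrac89,\tfrac89),\quad R=(2,0,\tfrac23),\quad Z=(\tfrac43,\tfrac13,\tfrac13).\tag{3.2}$$

We now bend the sides slightly. For small $\eta>0$, a *fan* of the first or the second kind is a function
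$$\max_j(\rho_jT-\sigma_jU)\qquad\text{or}\qquad\max_j(\sigma_jU-\rho_jT)$$
of $(U,T)$, with finitely many pieces. Here $\rho_0=\sigma_0=0<\sigma_1<\sigma_2<\dots\le\eta$. The *breakpoints* $(\rho_{j+1}-\rho_j)/(\sigma_{j+1}-\sigma_j)$ lie in $(0,\eta)$, and are strictly decreasing for the first kind and strictly increasing for the second. The zero function is a fan of both kinds.

Take fans $f,\psi$ of the first kind and $F$ of the second. Using the coefficients of $f$, $F$, $\psi$ respectively, put
$$K_j=K+\sigma_jW+\rho_jr,\qquad D_j=D-\sigma_jK+\rho_jr,\qquad W_j=W+\sigma_j\bar D+\rho_jr,\tag{3.3}$$
where $\bar D$ is the last $D_j$. For a point $\zeta_0$ define
$$K_{\zeta_0}(\zeta)=\min_jK_j(\zeta-\zeta_0),\quad D_{\zeta_0}(\zeta)=\max_jD_j(\zeta-\zeta_0),\quad W_{\zeta_0}(\zeta)=\min_jW_j(\zeta-\zeta_0).$$
These are $K-f(W,-r)$, $D+F(-K,-r)$ and $W-\psi(\bar D,-r)$, evaluated at $\zeta-\zeta_0$. The starred objects are defined in the same way from three other fans $f^*,F^*,\psi^*$.

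Within each family in (3.3) the normals turn counterclockwise as $j$ grows. Define $h$ by writing each of $C,B,K_j,W_j,D_j$, and each starred form, as $\langle\xi,(x,y)\rangle-h(\xi)r$, and by making $h$ linear between consecutive normals.

The data of a *stage* are four points $P^-,R^-,Z^-,Z^=$, two numbers $\gamma,\gamma^*$, and a starting time $r_1\ge2$ smaller than the times of the four points. The old sides are

$$\begin{gathered}K:\ K_{P^-}=0,\qquad D:\ D_{R^-}=0,\qquad W:\ W_{Z^-}=0,\qquad V:\ W=W(P^-),\\ W^*:\ W^*_{Z^=}=0,\qquad B:\ B=\gamma,\qquad B^*:\ B^*=\gamma^* .\end{gathered}$$

The new sides are produced in the following order.

1. $P$ is the common point of the sides $K,D,W^*$. The side $K^*$ is $K_P^*=0$. If $P$ lies on piece $j_0$ of the ceiling, the side $V^*$ is the zero set of the minimum of $W^*_{Z^=}(\zeta)$ and the $W_j^*(\zeta-P)$, $j\le j_0$.
2. $Q$ is the common point of $K,B,W^*$. The side $C$ is $C=C(Q)$.
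3. $R$ is the common point of $D,K^*,C$. The side $D^*$ is $D_R^*=0$.
4. $Z$ is the common point of $C,D^*,W^*$. For $r<r(Z)$ the side $W^*$ is replaced by $W_Z^*=0$.

THEOREM 2. *Let $\eta$ be small enough, and suppose that*

(i) $K(R^--P^-)=0$ *and* $\bar D(Z^--R^-)=0$;

(ii) *the numbers $\beta-11/4$, $\gamma$, $\gamma^*$, $K_j(P^-)-6$, $D_j(R^-)+4$, $W(P^-)$, $W_j(Z^-)$, $W_j^*(Z^=)$ are at most $\eta$ in absolute value;*

(iii) *for $0\le r\le2$ and $x\ge4r-4/3$, the ceiling $W^*_{Z^=}=0$ consists of its piece $j=0$.*

*Then $P,Q,R,Z$ exist, are unique, depend continuously on the data, and lie within $O(\eta)$ of* (3.2). *The table, with its times moved by $O(\eta)$, describes an admissible family on $[1/4,r_1]$. Moreover $K^*(R-P)=\bar D^*(Z-R)=0$, and at $r=1/4$ the side $V^*$ lies in the plane $W^*=W^*(P)$.*

Thus, after a half turn, the region at $r=1/4$ is again of the starting type, with data $P,R,Z,Z^-$.

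PROOF. The three model planes at each transition have independent gradients, and the two lines at each vertex have independent normals. Each function defining an old side differs from its model by a function whose value at $0$ and whose Lipschitz constant are $O(\eta)$. The contraction principle gives $P,Q,R,Z$ in turn, and the same estimate for the new sides. It also shows that all vertices and their velocities are close to those of the model.

In the model, the lengths of the sides and the distance between the curves are positive inside each row of the table. Those which vanish at a transition do so at a nonzero rate. For $r\ge2$ they exceed a fixed multiple of $r$, whereas the errors are $O(\eta r)$. Hence the table persists. The replacements of the ceiling at $P$ and $Z$ do not change the region at the moment when they are made. This gives (a) and (b).

Since $h$ is linear between consecutive normals, (c) says the following. Each listed form whose normal lies strictly between those of the two sides is $\ge0$ at $(p,1)$ if the vertex is convex, and $\le0$ if it is reflex. Between consecutive pieces of a bent side there is nothing to check.

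At five vertices we need to know which piece is present. Write $T$ for the time from the vertex to the apex of the fan in question.

- At $DK$ we have $K(\zeta-R^-)=K(\zeta-P^-)\ge0$, so the piece of $D$ is the first.
- At $KV$ we have $W(\zeta-P^-)=0$, so the piece of $K$ is the last.
- At $WD$ we have $\bar D(\zeta-Z^-)=\bar D(\zeta-R^-)\le0$, so the piece of $W$ is the last.
- At $DK^*$ we have $W^*(\zeta-P)=(2+O(\eta))T$, so the piece of $K^*$ is the first.
- At $CD^*$ we have $-K^*(\zeta-R)=(2+O(\eta))T$, so the piece of $D^*$ is the last.

The last two facts give $K^*(R-P)=\bar D^*(Z-R)=0$. Therefore the first three hold for the new tooth as well.

The side $V^*$ lies in $W^*=W^*(P)$ wherever $\bar D^*(\zeta-P)>\eta\, r(P-\zeta)$. This holds at the vertex $K^*V^*$, where $\bar D^*(\zeta-P)$ is about $2r(P-\zeta)$. At $r=1/4$ it holds on all of $V^*$, since in the model $D^*(\zeta-P)=x-4r+2\ge 2-7.23/4>0$ there.

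For the remaining pieces, note from (3.3) that two members of one family differ by
$$(\sigma_{j'}-\sigma_j)(L+O(\eta)),$$
where $L=W$, $D$, $-K$ for the families $K$, $W$, $D$ respectively. So the sign of $L(p,1)$ in the model settles (c) for the other members of the family of a side. A whole family lying between the two sides is settled by the sign of its model form. The next table gives all the signs needed, with the two sides in counterclockwise order. Starred vertices are treated alike.

| Convex vertex | $p$ | Signs at $(p,1)$ | Reflex vertex | $p$ | Signs at $(p,1)$ |
|---|---|---|---|---|---|
| $B,W$ or $B,V$ | $(3.23,-1)$ | $K>0>D$ | $K,V$ | $(-2,-1)$ | none needed |
| $B,K$ | $\approx(4.9,-7.9)$ | $W<0$ | $W,D$ | $(-4,-1)$ | $K<0$ |
| $K,D$ | $(-3,0)$ | $W>0$ | $D,K^*$ | $(0,3)$ | $C^*,B^*<0<K$ |
| $C,D$ | $(2,5)$ | $B,K,W>0$ | $W^*,K$ | $(-4,1)$ | $D^*,C,B<0<W$ |
| $B,D$ | $\approx(1.8,4.8)$ | $K,W>0$ | $W^*,C$ | $(2,1)$ | $D^*<0$ |
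| $D^*,C$ | $(2,-1)$ | none needed | $C,B$ | $(2,33/8)$ | none needed |

The inequalities are strict, so they persist for small $\eta$. Q.E.D.

**4. The recursion for successive stages.** We now join stages $n=3,4,\dots$. Each is read in the frame in which its tooth stands on the floor, so that starred and unstarred objects change places from one stage to the next. The data of stage $n$ are $P_{n-1},R_{n-1},Z_{n-1},Z_{n-2}$, with $\gamma=\gamma^*=0$. Theorem 2 is applied after a dilation of $(x,y,r)$ which makes $k_n=K(P_{n-1})$ equal to 6. Odd teeth will have $f=0$, and even teeth $F=0$.

Put $\theta=(\beta-2)/(\beta+4)$. Given any numbers $k_n,s_n$, define $d_n,f_n,F_n$ by requiring $f_n=0$ for odd $n$, $F_n=0$ for even $n$, and
$$\begin{gathered}6s_n=k_{n+1}-2k_n-3d_n,\\ \tfrac32F_n-9\theta f_n=(9\theta-1)k_n+7k_{n+1}-k_{n+2}-3s_n+6s_{n+1}.\end{gathered}\tag{4.1}$$
Define four points by the linear equations
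$$\begin{aligned}P_n&:\ K=k_n,\ \ D=d_n,\ \ K^*=k_{n+1};\\ Q_n&:\ K=k_n+f_n,\ \ B=W^*=0;\\ R_n&:\ D=d_n-F_n,\ \ K^*=k_{n+1},\ \ D^*=d_{n+1};\\ Z_n&:\ W^*=0,\ \ C=C(R_n),\ \ \bar D^*=\bar D^*(R_n).\end{aligned}\tag{4.2}$$
Then $6r(R_n)=F_n-d_n-d_{n+1}$, $C(R_n)=r(R_n)+(d_{n+1}-k_{n+1})/2$, and $C(Q_n)=\theta(k_n+f_n)$. Hence (4.1) says exactly that $W^*(P_n)=s_n$ and $C(Q_n)=C(R_n)$. For these points to lie on the bent sides we need
$$\begin{aligned}F_n&=F\big(-K(R_n-R_{n-1}),\ r(R_{n-1}-R_n)\big),\\ f_n&=f\big(W(Q_n-P_{n-1}),\ r(P_{n-1}-Q_n)\big),\\ s_n&=\psi^*\big(\bar D^*(P_n-Z_{n-2}),\ r(Z_{n-2}-P_n)\big).\end{aligned}\tag{4.3}$$

Let $\varepsilon>0$ be small and put
$$\lambda=\varepsilon^3,\qquad\omega=\lambda/8,\qquad9\theta=1-7\lambda+\lambda^2 .$$
This fixes $\beta=11/4+O(\lambda)$. The sequence $k_n=\lambda^n$, $s_n=0$ has $f_n=F_n=0$, and we call it *nominal*. In general write
$$k_n=\lambda^nt_n,\qquad v_n=(t_n-t_{n-1})/\omega,\qquad s_n=\tfrac73\,\omega\lambda^{n+1}\hat s_n .$$
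The second line of (4.1) then equals $7\omega\lambda^{n+1}G_n$, where
$$G_n=v_{n+1}-\hat s_n-\tfrac\lambda7(v_{n+1}+v_{n+2})+2\lambda\hat s_{n+1}.\tag{4.4}$$

For odd $n$, *round* $n$ consists of the four equations (4.3) for $F_n,s_{n+1},f_{n+1},s_{n+2}$, numbered $i=1,2,3,4$. Their left sides are $\kappa_io_i$, where
$$o_1=G_n,\qquad o_2=\hat s_{n+1},\qquad o_3=-G_{n+1},\qquad o_4=\hat s_{n+2},$$
and the $\kappa_i>0$ are the factors just displayed. Let $(U_i,T_i)$ be the argument of the fan in equation $i$, and $(\bar U_i,\bar T_i)$ its nominal value. Put
$$\tau_i=T_i/\bar T_i,\qquad u_i=(U_i/\bar U_i-\tau_i)/\omega .$$
We call $u_i/\tau_i$ the *label* of the argument.

Fix finitely many disjoint closed intervals $I\subset(0,1)$. A family $\ell=(\ell^I)$ of affine functions is *strictly convex* if $\ell^I>\ell^{I'}$ on $I$ whenever $I'\ne I$. This is an open condition. The secants of $X^2$ over the intervals form such a family, and any family becomes strictly convex when a large multiple of this one is added.

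Given four strictly convex families $\ell_i$, let the fan in equation $i$ be $\kappa_i\tau_i\varphi_i(u_i/\tau_i)$. Here $\varphi_i(X)$ is the maximum of $0$ and, over all $I$, of
$$\begin{array}{ll}X+2\lambda(1-X)/\varepsilon+\lambda\ell_1^I(X)&(i=1),\\ (1-X)/\varepsilon+\ell_i^I(X)&(i=2,3),\\ \tfrac8{55}\,\varepsilon\,\ell_4^I(X)&(i=4).\end{array}\tag{4.5}$$
These fans do not depend on $n$. The last (rightmost) piece of $\ell_1$ will always be a fixed rational function of degree one. Thus the form $\bar D=D+O(\lambda)K+O(\lambda^2)r$, which enters (4.2), is known before the other pieces are chosen.

If the label lies in $I$, and (4.5) is positive there, equation $i$ reads
$$w_i=\tau_i\,\ell_i^I(u_i/\tau_i),\tag{4.6}$$
where
$$w_1=\frac{o_1-u_1}\lambda-\frac{2(\tau_1-u_1)}\varepsilon,\qquad w_i=o_i-\frac{\tau_i-u_i}\varepsilon\ \ (i=2,3),\qquad w_4=\frac{55\,o_4}{8\varepsilon}.$$

LEMMA 1. *There are linear coordinates, consisting of a state $(t,X,A,\Pi)$ for each odd $n\ge1$ and a number $H$ for each round, with the following properties. Let primes denote the state at $n+2$. The only relation imposed on the coordinates is*
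$$t'=t+\omega\,(X+X'+O(\varepsilon)).\tag{4.7}$$
*Furthermore $\tau_i=t+O(\varepsilon)$ and $u_i=X+O(\varepsilon)$ for all $i$, and, up to $O(\varepsilon)$,*
$$w_1=\Pi-X'/7+2H,\qquad w_2=H,\qquad w_3=H-X'-A,\qquad w_4=A'.\tag{4.8}$$
*Each $O(\varepsilon)$ is a linear form in the two states and $H$. Its coefficients are rational functions of $\varepsilon$ over $\mathbb Q$ which vanish at $0$ and do not depend on $n$.*

PROOF. From (4.1) and (4.2),
$$r(P_m)=(k_m+k_{m+1})/6,\qquad r(Q_m)=(k_m+f_m)/(\beta+4),$$
$$r(R_m)=\begin{cases}(2k_m+k_{m+1}-k_{m+2})/18+(s_m+s_{m+1})/3,&m\text{ even},\\ \theta k_m+(5k_{m+1}-k_{m+2})/6+s_{m+1},&m\text{ odd}.\end{cases}\tag{4.9}$$
Also $(2-\rho)r(Z_m)=(1+\sigma)C(R_m)-\bar D^*(R_m)$, where $\sigma=O(\lambda)$ and $\rho=O(\lambda^2)$ are the coefficients in $\bar D^*$.

Let $\bar r$ be the nominal value of $r(R_{n-1})$, and define $t,X,A,H$ by
$$t=t_n,\qquad r(R_{n-1})=\bar r\,(t-\omega X),\qquad\hat s_n=\tfrac8{55}\varepsilon A,\qquad\hat s_{n+1}=(t-X)/\varepsilon+H .$$
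For $n=1$ this formula gives the time of $R_0$, which has $K=k_1$ and $D=d_1$ in the frame of stage 1. The principal terms of the four arguments are as follows.

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $U_i$ | $k_n/3$ | $2k_n/3$ | $8k_{n+1}/27-s_n$ | $2k_{n+1}/3$ |
| $T_i$ | $r(R_{n-1})$ | $r(R_{n-1})/2$ | $k_n/6$ | $k_n/18$ |

Each omitted term is of one of two sorts. It may be a multiple of some $k_m$ or of $r(R_{n-1})$, of relative nominal size $O(\lambda)$. Or it may be a multiple of some $\hat s_m$ or $G_m$, with relative coefficient $O(\lambda\omega)$. Hence
$$u_1=X,\qquad u_2=X,\qquad u_3=v_{n+1}-\tfrac{63}8\hat s_n,\qquad u_4=v_{n+1},\qquad X'=v_{n+2},\tag{4.10}$$
each up to a linear form in $X,v_{n+1},v_{n+2},v_{n+3},\hat s_n,\hat s_{n+1},\hat s_{n+2}$ with coefficients $O(\lambda)$.

For $i=1$ we need more precision. We have $U_1=k_n+k_{n+1}-6r(R_n)$. By (4.9), $u_1$ therefore involves only $X,v_{n+1},v_{n+2},\hat s_{n+1}$, and the last two have coefficients $O(\lambda^2)$. Define $\lambda\Pi$ to be the part of $o_1-u_1$ which involves $X,v_{n+1},\hat s_n$. By (4.4),
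$$v_{n+1}=X+\hat s_n+O(\lambda),\qquad (o_1-u_1)/\lambda=\Pi-v_{n+2}/7+2\hat s_{n+1}+O(\lambda/\varepsilon).$$

Thus the state determines $v_{n+1}$ and $\hat s_n$, and the next state determines $v_{n+3}$ and $\hat s_{n+2}$. The last relation of (4.10) determines $v_{n+2}=X'+O(\lambda/\varepsilon)$. What remains is $t'=t+\omega(v_{n+1}+v_{n+2})$, which is (4.7). Finally $\tau_i=t+O(\lambda)$, $u_3=X-\varepsilon A+O(\lambda/\varepsilon)$, and $o_3=\hat s_{n+1}-v_{n+2}+O(\lambda)$. Since $\lambda/\varepsilon^2=\varepsilon$, substitution gives (4.8). Q.E.D.

Fix a constant $C_0$. Call a round *regular* if $t>0$, all its coordinates are at most $C_0t$ in absolute value, (4.7) holds, and each of its four labels lies in an interval $I$ for which (4.6) holds.

THEOREM 3. *Fix the intervals, $C_0$, and four strictly convex families, the fourth having negative slopes and a last piece which vanishes at $1$. Let $\varepsilon$ be small enough. Let the $\ell_i$ be close enough to these families, with the last piece of $\ell_1$ unchanged.*

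*If rounds $1,3,\dots,n$ are regular, $n\ge3$, then stages $3,4,\dots,n+1$ satisfy the hypotheses of Theorem 2, with room to spare in* (ii) *and* (iii). *They form one admissible family on $[k_{n+1}/24,\ k_3/3]$. If moreover $X'\le-4t'$ in round $n$, then $W_1(Z_{n+1})>0$ in the frame of stage $n+2$.*

PROOF. For small $\varepsilon$ the functions (4.5) are positive on their intervals. They are increasing for $i=1$ and decreasing otherwise. For $i=2,3,4$ the function $\varphi_i$ reaches zero near $X=1$.

By the table in Lemma 1, the breakpoints of the four fans are asymptotic to $3\lambda$, $12\lambda$, $16\lambda/9$, $12\lambda$. Thus $\rho_j=O(\lambda\sigma_j)$. The $\sigma_j$ are $O(\lambda/\varepsilon)$ for $i=1,3$ and $O(\lambda^2/\varepsilon)$ for $i=2,4$. So these are fans in the sense of Section 3.

Consider stage $m$, dilated so that $k_m=6$. Then $d_m\to-4$, and the points (4.2) tend to (3.2), uniformly as $\varepsilon\to0$. Hypothesis (i) holds by (4.2).

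The points $P_{m-1},R_{m-1},Z_{m-1}$ have times $O(1/\lambda)$, and $W(P_{m-1})=s_{m-1}=O(\lambda/\varepsilon)$. By (3.3), the numbers $K_j(P_{m-1})-k_m$, $D_j(R_{m-1})-d_m$ and $W_j(Z_{m-1})$ are $O(\sigma_j)$. Likewise $W_j^*(Z_{m-2})=O(\sigma_j/\lambda)=O(\lambda/\varepsilon)$. This proves (ii).

The fan of the ceiling has $U\sim4/\lambda$ at $P_m$, and $T$ of order $\lambda^{-2}$. Since $\omega=\lambda/8$, its label at any bounded point $\zeta$ is
$$\text{(its label at }P_m)+2\,(D^*(\zeta)+2)+o(1).\tag{4.11}$$
The label at $P_m$ is positive. Where $D^*\ge-4/3$ the label thus exceeds $4/3-o(1)$, and the fan vanishes. As $D^*=x-4r$ on $y=r$, this proves (iii).

It remains to identify the points (4.2) with those of Theorem 2. At $P_m$ the argument of $f$ has $U/T\sim2\lambda$, which is beyond its breakpoints, and the argument of $F$ has $U=0$. So both fans vanish there, and $P_m$ lies on the sides $K$ and $D$. At $R_m$ the argument of $f^*$, and at $Z_m$ that of $F^*$, have $U/T$ near 2. So $R_m$ lies on the side $K^*$ and $Z_m$ on the side $D^*$. The other incidences are (4.1), (4.3) and (iii). Uniqueness now identifies the points, and the stages join by the last sentence of Theorem 2.

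For the final assertion, append one more round with bounded coordinates satisfying only (4.7). Apply $u_2=X+O(\varepsilon)$ to that round, and (4.11) to $m=n+3$ and $\zeta=0$. The fan with apex $Z_{n+1}$ has at the origin the label $X'/t'+4+o(1)\le o(1)$. Its piece $j=1$ vanishes near the label 1, and so is positive at the origin. This says that $W_1(Z_{n+1})>0$. Q.E.D.

**5. Counter machines.** A *reversible two-counter machine* has finitely many control states and instructions. Each instruction leads from one control state to another and refers to one counter. It adds $1$, $0$ or $-1$ to that counter, or tests that it is zero, or tests that it is positive. Two different instructions with the same source, or with the same target, must be the two opposite tests of one counter. The machine halts when no instruction applies.

Morita [12] proved that such machines simulate every Turing machine. We may therefore fix one, with an initial control state, for which the set of initial counter values $(m_1,m_2)$ that lead to a halt is not recursive.

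THEOREM 4. *The data of Theorem 3 can be chosen, with $\varepsilon$ rational and the $\ell_i$ having real algebraic coefficients, so that a state can be computed from each $(m_1,m_2)$ with the following property. If the machine does not halt, the state begins an infinite sequence of regular rounds. If it halts, the state begins a finite sequence of at least two regular rounds, the last of which has $X'\le-4t'$.*

We first code the machine by residues, in the manner of Conway [3]. A *loop* carries a pair of positive integers $(a,b)$. It has *exits* $c=0,\dots,a-1$ and *entries* $c'=0,\dots,b-1$. A *network* is a finite set of loops in which some exits are joined to entries, different exits to different entries. Each junction carries an integer $e\ge0$.

Suppose that a loop is entered at $c'$ with an integer $J=aq+c$, $0\le c<a$. If the exit $c$ is not joined, the network halts. Otherwise it passes to the entry joined to $c$, with the integer $bq+c'+e$.

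LEMMA 2. *There is a network, whose loops have distinct values of $b-a$, and an entry of it with the following property. Let $J_0$ be a large power of 5. Started at that entry with $J=J_02^{m_1}3^{m_2}$, the network halts exactly when the machine does, and $J$ never decreases.*

PROOF. Let $p=2$ or $3$ according to the counter concerned. Give each control state a loop: $(1,pg)$ if its instruction adds 1, $(p,g)$ if it subtracts or tests, and $(1,g)$ otherwise. Give each target of a test a further *receiving* loop $(1,pg)$. Here $g\ge5$ is a power of 5, chosen for each loop so that the values $b-a$ are distinct.

We arrange that the loop of a control state is always entered at 0, with $J$ equal to $2^{m_1}3^{m_2}$ times an integer prime to 6. For an instruction which is not a test, join exit 0 to entry 0 of its target. Join the exit of each receiving loop to entry 0 of its own control state. In both cases take $e=0$.

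For a test, consider each exit $c$ for which it succeeds, and write $gc=pe+c_1$ with $0\le c_1<p$. Join $c$, with this $e$, to the entry $g'c_1$ of the receiving loop $(1,pg')$ of the target. The two loops turn $J=pq+c$ into
$$pg'(gq+e)+g'c_1=gg'J .$$
The map $c\mapsto c_1$ is injective. By reversibility, two tests with the same target succeed for different $c$. So no entry is used twice. Q.E.D.

PROOF OF THEOREM 4. We solve the equations for $\varepsilon=0$, and then correct the solution exactly.

*(1) The limiting equations.* Let $\ell_4$ be strictly convex and let $\Phi$ be any family of affine functions. Choose $\ell_3$ so that both $\ell_3$ and $\ell_2=\ell_3+\Phi$ are strictly convex, and put $\ell_1=(\ell_3+13\ell_2)/7$. For $\varepsilon=0$ and $t=1$, equations (4.6)–(4.8) are satisfied by
$$X'=\Phi(X)-A,\qquad A'=\ell_4(X),\qquad H=\ell_2(X),\qquad\Pi=-A/7 .\tag{5.1}$$

*(2) The intervals.* All numbers chosen in this step and the next are rational. For each loop put $\mu=2^a$ and $\nu=-2^{-b}$. Choose centers $\bar X\in(0,1)$ for the loops, increasing with $b-a$. For small $\delta$, give each loop the interval $[\bar X-5\delta,\bar X+5\delta]$ and the points
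$$\bar X\pm3\delta2^{a-c}\quad\text{(exit points)},\qquad \bar X\pm4\delta2^{b-c'}\quad\text{(entry points)}.$$
These points are distinct and lie outside the loop intervals. Away from these clusters choose four spare points for each junction, and one more point to the right of everything. Surround every point by a small interval, keeping all intervals disjoint.

Let $\ell_4$ consist of the pieces of a convex decreasing function which has one corner in each gap between intervals and vanishes at 1. Give it the slope $\mu\nu=-2^{a-b}$ on each loop interval; the order of the centers permits this. Make the corners inside each cluster very small. Then the value of the loop's piece at an entry point is also taken by $\ell_4$ in the interior of the interval of that point.

On a loop interval let $\Phi$ have slope $\mu+\nu$, with $\Phi(\bar X)=\bar X+\ell_4(\bar X)$. In the coordinates $(t,X,A)$, the homogeneous form of (5.1) then has the eigenvectors
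$$E_0=(1,\bar X,\ell_4(\bar X)),\qquad E_1=(0,1,\nu),\qquad E_2=(0,1,\mu),$$
with eigenvalues $1,\mu,\nu$.

*(3) The passages between loops.* Let the exit $c$ be joined to the entry $c'$ of a loop whose quantities carry a tilde. For each sign we construct states $\Sigma_0,\dots,\Sigma_4$, affine in a real parameter $y$, with
$$\Sigma_0=E_0\pm3\delta2^{a-c}E_1+yE_2,\qquad\Sigma_4=\tilde E_0+\alpha y\tilde E_1\pm4\delta2^{-c'}\tilde E_2,\qquad\alpha=\tfrac34\,2^{b-e}.\tag{5.2}$$
Write $X_j,A_j$ for the coordinates of $\Sigma_j$.

The number $A_4$ is the value of the new loop's piece of $\ell_4$ at a point which, for $y=0$, is an entry point. Define $X_3$ by $\ell_4^I(X_3)=A_4$, where $I$ is the interval of that entry point. Let $X_1$ and $X_2$ be two spare points plus nonzero multiples of $y$. Choose the multiples so that
$$\frac d{dy}\sum_{j=0}^3(X_j+X_{j+1})=\alpha\,\frac{\tilde\mu+1}{\tilde\mu-1}-\frac{\nu+1}{\nu-1}.\tag{5.3}$$

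Each of $X_0,\dots,X_3$ is nonconstant. For $y=0$ it lies inside an interval which is used for nothing else. Put $A_{j+1}=\ell_4(X_j)$, and define $\Phi$ on that interval by the identity $\Phi(X_j)=X_{j+1}+A_j$ in $y$. Then (5.1) carries each $\Sigma_j$ to $\Sigma_{j+1}$.

For an exit which is not joined, make in the same way a single step from $\Sigma_0$ to a state with $X=-5$. On unused intervals let $\Phi=0$. Step (1) now gives the four limiting families.

*(4) Exact loops for $\varepsilon>0$.* Use the pieces of a loop interval, and look for a round whose second state is $z$ times its first. Then (4.6) and (4.7) are five homogeneous linear equations in $(t,X,A,\Pi,H)$. For $\varepsilon=0$ their determinant is
$$\pm(z-1)\big(z^2-(\ell_2'-\ell_3')z+\ell_4'\big),$$
where the primes denote slopes. Its roots $1,\mu,\nu$ are simple. They therefore continue to analytic functions $z_0,z_1,z_2$ of $\varepsilon,\ell_3',\ell_4'$, and so do the corresponding solutions.

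At $\varepsilon=0$ the map $(\ell_3',\ell_4')\mapsto(z_1/z_0,z_2/z_0)$ is nonsingular, because $\mu\ne\nu$. By the implicit function theorem we can change these two slopes by $O(\varepsilon)$ so that, exactly,
$$z_1=\mu z_0,\qquad z_2=\nu z_0 .\tag{5.4}$$
For rational $\varepsilon$, the two slopes and $z_0$ form a nonsingular solution of three polynomial equations over $\mathbb Q$. Hence they are algebraic.

From now on $E_0,E_1,E_2$ denote the exact solutions, normalized by $t=1$, $X=1$, $X=1$ respectively. By (4.7), the $t$-coordinates of $E_1$ and $E_2$ are
$$\omega\Big(\frac{\mu+1}{\mu-1}+O(\varepsilon)\Big),\qquad\omega\Big(\frac{\nu+1}{\nu-1}+O(\varepsilon)\Big).\tag{5.5}$$

*(5) Exact passages for $\varepsilon>0$.* Use the exact vectors in (5.2), and replace $\Sigma_4$ by $\chi\Sigma_4$, with a constant $\chi$. Keep the limiting values of $H$ in the four rounds, and those of $X,A,\Pi$ in the three intermediate states. Compute their $t$-coordinates successively from (4.7).

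In the last round (4.7) imposes two conditions, one on the constant term and one on the coefficient of $y$. The first determines $\chi=1+O(\omega)$. By (5.5), the second, divided by $\omega$, is (5.3) up to $O(\varepsilon)$. It is met by changing the coefficient of $y$ in $X_1$ by $O(\varepsilon)$. At an exit which is not joined there is no condition.

In each of these rounds $\tau_i,u_i,w_i$ are affine functions of $y$, and they converge as $\varepsilon\to0$. The limits $1$ and $X_j$ of $\tau_i$ and $u_i$ are linearly independent. So there is exactly one affine function $\ell_i^I$ for which (4.6) holds identically in $y$, and it converges to the limiting piece. Assign it to the interval $I$ of that round.

Choose $C_0$ larger than the coordinates of all limiting rounds in the loop intervals and in the passages with $|y|\le1$. Then fix a small rational $\varepsilon$. The corrected families satisfy the hypotheses of Theorem 3, and their coefficients lie in one real number field. All rounds of all passages are regular when $|y|$ is small.

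*(6) The computation.* Represent arrival at the entry $c'$ with the integer $J=aq+c$ by any positive multiple of
$$E_0+xE_1+yE_2,\qquad|x|=3\delta2^{-J},\quad|y|=4\delta2^{-c'}.\tag{5.6}$$
By (5.4), each round of the loop multiplies $x$ by $\mu$ and $y$ by $\nu$, apart from the common factor $z_0$.

Take $J_0$ large, so that always $q\ge3$. For $0\le j\le q$ we then have $|x\mu^j|+|y\nu^j|\le4.75\,\delta$. So the labels stay in the loop interval, and these $q+1$ rounds are regular. They end at a positive multiple of one of the two states $\Sigma_0$ of the exit $c$, with a parameter of absolute value
$$4\delta\,2^{-c'-b(q+1)} .$$
This is small when $J_0$ is large.

If the exit is joined, its passage leads to a state (5.6) of the next loop, with $|x|=3\delta2^{-(bq+c'+e)}$. Otherwise one more regular round gives $X'\le-4t'$. The theorem now follows from Lemma 2. Q.E.D.

**6. Undecidability.**

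THEOREM 5. *There are a real number field $\mathbb F$, a finite matrix $M=\|a_i+b_j\|$ with entries in $\mathbb F^2$, and an integer $L$ with the following property. No algorithm decides whether a given simple polygon, with at most $L$ vertices, all in $\mathbb F^2$, is weakly approachable by* I *in $M$.*

*More precisely, such a polygon $S$ can be computed from each input of the machine of Section 5. If the machine does not halt, $S$ is weakly approachable by* I. *If it halts, $S$ is weakly excludable by* II. *Pure strategies suffice in both cases.*

PROOF. Take the fans given by Theorem 4, the function $h$ which they define, and $M=M(h)$. Given an input, compute the initial state and the first round. These determine the region at the time $k_3/3$, where stage 3 starts. Dilate so that this time is 1.

Let $S$ be the intersection of $\Omega_1'$ with a rational square whose interior contains all entries of $M$ and all vertices of $\Omega_1$. This is the part of the square between two disjoint polygonal curves. So it is a simple polygon, and the number of its sides is bounded in terms of the fans.

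*Suppose that the machine does not halt.* By Theorems 3 and 4, the regions $\Omega_r$ form an admissible family on every interval $[r_0,1]$ with $r_0>0$. The corners of the wedges are at distance $O(r)$ from the origin. Hence every position at time $r_0$ is within $O(r_0)$ of $\Omega_{r_0}'$.

Let I play arbitrarily until $r_0$ and then use Theorem 1. The final distance from $\Omega_1'$ is at most $O(r_0)+o(1)$ as $N\to\infty$. For small $r_0$ the same is true of the distance from $S$. Since $r_0$ is arbitrary, $S$ is weakly approachable.

*Suppose that the machine halts.* Let the last stage end at time $r_1$, and use the frame in which its new tooth stands on the floor. That tooth has $k=K(P)>0$ and, by Theorem 3, $w=W_1(Z)>0$. Choose $r_0\in(0,r_1)$ so small that every position at time $r_0$ has $K<k/2$ and $W_1<w/2$.

Move the two components of $\Omega_1$ slightly apart in the vertical direction, each into its own interior. Each is bounded by a Lipschitz graph, so the moved region $\tilde\Omega_1$ has positive distance from $S$. There are only finitely many stages. In each, hypotheses (ii) and (iii) of Theorem 2 hold with room to spare, and hypothesis (i) is reproduced by that theorem. So, if the displacement is small, $\tilde\Omega_1$ extends to an admissible family $\tilde\Omega_r$ on $[r_1,1]$ whose data are as near the old ones as we please.

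Let $\tilde k,\tilde w$ be the new values of $k,w$. Let $\gamma,\gamma^*,\gamma'$ be the new constants of $B$, of $B^*$, and of the flat piece of the ceiling; they are near 0. Put
$$\Gamma_r=\{B\le\gamma,\ K\le\tilde k,\ W_1\le\tilde w\},\qquad\Gamma_r^*=\{B^*\le\gamma^*,\ W^*\le\gamma'\}.$$
At $r=r_1$ both sets lie in $\tilde\Omega_r$. This is clear for $\Gamma^*$. For $\Gamma$, observe that the sides $W,D$ of the lower curve lie in $W_1\ge\tilde w$, its sides $K,V$ lie in $K\ge\tilde k$, and its last side lies in $B=\gamma$.

Both families are admissible on $[r_0,r_1]$. The only vertex not treated in Section 3 is the convex vertex between $K$ and $W_1$. Its velocity $p$ is near $(-2,-1)$, so $\bar D(p,1)$ is near $-2$. Therefore, at $(p,1)$, we have $W=-\sigma_1\bar D-\rho_1>0$, and then $K_j\ge0$ for all $j$ by (3.3).

Until time $r_0$ let II keep $C\le0$, which one column does. We have
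$$B=C-0.24\,W^*-(\beta-2)r,\qquad B+B^*=-2(\beta+0.24)\,r .$$
So at time $r_0$ either $B<-r_0/3$, or else both $W^*<-r_0$ and $B^*<-r_0$. If the displacement is small, the position lies in $\Gamma_{r_0}$ in the first case and in $\Gamma_{r_0}^*$ in the second.

Player II applies Theorem 1 to that family until $r_1$, and then to $\tilde\Omega_r$. The final position is within $o(1)$ of $\tilde\Omega_1$. Thus $S$ is weakly excludable.

An algorithm for weak approachability would therefore decide whether the machine halts, which is impossible. Q.E.D.

REMARKS. (i) Theorem 5 also concerns differential games. By [13], there is no algorithm which decides, for the fixed planar game $\dot z=u+v$, $u\in\operatorname{conv}\{a_i\}$, $v\in\operatorname{conv}\{b_j\}$, $z(0)=0$, whether the value of the payoff $\operatorname{dist}(z(1),S)$ is zero.

(ii) The theorem is about exact weak approachability. It places no obstacle in the way of approximating that value.

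(iii) The matrix is large, and the proof does not give rational entries; algebraic numbers enter only through (5.4). We do not settle the rational case, nor the $2\times2$ cases left open in [5].
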